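# The Limits of Follow-the-Regularized-Leader for Joint Quantile and Semi-Adversarial Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ experts, FTRL with one root-logarithmic regularizer attains the optimal regret $\sqrt{T\log(N/k)}$ against the $k$th best expert. With another, it attains the optimal regret $\sqrt{T\log N_0}$ against the best expert when only $N_0$ experts are effective (Negrea, Bilodeau, Campolongo, Orabona, and Roy 2021). These are two edges of one family of problems, whose minimax rate is $\sqrt{T\log(N_0/k)}$. We show that no choice of regularizers extends these results to the whole family. Every algorithm whose weights depend only on the round and the experts' cumulative losses misses the rate by a factor of order $(\log N)^{1/4}$, and this factor is tight. A variant of NormalHedge, which also remembers its own cumulative loss, attains the rate everywhere. More generally, we determine up to universal constants all the asymptotic guarantees that such algorithms can achieve simultaneously. They are parametrized by Lipschitz functions of one variable, and each is attained by an explicit linearly decomposable regularizer.

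## 1 Introduction

In prediction with expert advice, a learner repeatedly spreads a unit of weight over $N$ experts and pays their weighted loss. Its worst-case regret against the best expert is of order $\sqrt{T\log N}$ [CFHHSW97].

There are two natural ways to reduce the factor $\log N$. *Quantile regret* [CFH09] weakens the comparator to the $k$th best expert, which gives $\log(N/k)$. The *semi-adversarial paradigm* [BNR20] confines the adversary to an unknown convex set of loss distributions under which only $N_0$ experts can be optimal in expectation, which gives $\log N_0$.

Negrea, Bilodeau, Campolongo, Orabona, and Roy [NBCOR21] brought both reductions within one method, follow-the-regularized-leader (FTRL) with a linearly decomposable regularizer. Their algorithm abNormal adapts to $k$, and their algorithm FTRL-CARL adapts to $N_0$. The two differ in the univariate function that defines the regularizer. One may therefore hope that a better function, or a regularizer that is not decomposable, would deliver both reductions at once. We determine how much of this is possible.

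**Contributions** Call an algorithm *memoryless* if its weights are a function of the round and the experts' cumulative losses. This includes FTRL with any sequence of regularizers fixed in advance.

First, we prove that every memoryless algorithm exceeds the joint rate $\sqrt{T\log(N_0/k)}$ by a factor $\Omega((\log N)^{1/4})$ for some $(k,N_0)$. Suitably tuned Hedge already matches this factor. An algorithm with optimal worst-case regret, such as abNormal or FTRL-CARL, does worse. At most scales of $N_0$, its regret against the top *quarter* of the effective experts is of order $\sqrt{T\log N}$, although $\sqrt T$ is possible.

Second, we characterize all the trade-offs. Every memoryless algorithm is asymptotically matched, at all $(k,N_0)$ and up to a universal constant, by a linearly decomposable regularizer with
$$f''(x)=\frac{1}{x\sqrt{\lambda(\log(1/x))}},\qquad \lambda\ge 1\text{ and 1-Lipschitz}.$$
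The two root-logarithmic regularizers correspond to slopes $+1$ and $-1$.

Third, we consider linearly decomposable regularizers with nonincreasing scalings that depend arbitrarily on the past. For guarantees with polylogarithmic additive terms, these save at most a factor of order $\sqrt{\log\log N}$.

**Related Work** The optimal quantile rate was attained in [CV10, OP16] and shown to be tight in [NBCOR21]. Other recent bounds concern its compatibility with variance adaptivity [MZ21, FHPQW26]. Hedge with a decreasing learning rate is optimal for both i.i.d. and adversarial losses [MG19], but no deterministic learning rate makes it optimal for every $N_0$ [BNR20]. That obstruction is removed by changing the regularizer. Ours applies to all regularizers.

The closest precedent for our argument is due to Even-Dar, Kearns, Mansour, and Wortman [EKMW08]. For two experts, they prove a trade-off between regret to the best and regret to the average for algorithms that depend only on the difference of cumulative losses. They also show that using more of the history avoids it. We borrow their idea of oscillating the losses where the weights change quickly. The new step is to show that the resulting costs add up over $\log N$ scales, even for weights that depend arbitrarily on time.

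Lower bounds for FTRL on individual sequences appear in [GM16, GMM21], and limits of fixed separable regularizers on $\ell_p$-balls appear in [JMPR25]. Universality theorems for regularization [SST11, GSJ24] concern a single worst-case guarantee, whereas we study a family of simultaneous guarantees.

## 2 Notation

Logarithms are natural unless a base is shown. We write $[N]=\{1,\dots,N\}$, and $c,C$ denote positive universal constants.

**Prediction with expert advice** In round $t$, the learner chooses a probability vector $w_t$ on $[N]$ and then observes $\ell_t\in[0,1]^N$. Let $L_t=\sum_{s\le t}\ell_s$ and $\hat L_t=\sum_{s\le t}\langle \ell_s,w_s\rangle$. The quantile regret $R_T(k)$ is $\hat L_T$ minus the $k$th smallest entry of $L_T$.

**Semi-adversarial constraints** As in [BNR20, NBCOR21], the conditional law of each $\ell_t$ given the past must belong to a fixed convex set $\mathcal D$, which the learner does not know. The gap of expert $i$ is
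$$\Delta_i=\inf_{p\in\mathcal D}\max_{i'\in[N]}\mathbb E_{\ell\sim p}[\ell(i)-\ell(i')].$$
Experts with zero gap are *effective*, and $N_0$ is their number. For a given algorithm and $\Delta\in(0,1]$, define
$$V_T(k,m,\Delta)=\sup \mathbb E R_T(k).$$
The supremum is over adversaries that obey some constraint with $N_0\le m$ and all nonzero gaps at least $\Delta$. This quantity is nonincreasing in $k$ and nondecreasing in $m$, and $V_T(1,N,\Delta)$ is the usual worst-case regret. A pair of positive integers $(k,m)$ is *admissible* if $4k\le m\le N$.

**Memoryless algorithms** An algorithm is *memoryless* if $w_t=W_t(L_{t-1})$ for some maps $W_t$. These maps may depend on $N$, $T$, and $\Delta$, and need not be continuous, symmetric, or gradients. Follow-the-perturbed-leader with data-independent noise is covered through its expected weights. FTRL with a *linearly decomposable* regularizer plays
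$$w_t=\arg\min_w\Big\{\langle L_{t-1},w\rangle+\eta_t^{-1}\sum_{i=1}^N f(w(i))\Big\},\tag{1}$$
and is memoryless when the scalings $\eta_t$ are fixed in advance.

Our lower bounds for memoryless algorithms hold under the conditions
$$N\ge4,\qquad n=\lfloor\log_2N\rfloor,\qquad 0<\Delta\le\frac1{20n},\qquad T\ge (n/\Delta)^2.\tag{2}$$
In particular, they apply already at horizons polylogarithmic in $N$.

## 3 Limits of FTRL for semi-adversarial quantile regret

We begin with two consequences of the general analysis in Section 5. Their proofs are in Appendix C.

**Corollary 1.** *Under (2), every memoryless algorithm satisfies*
$$V_T(1,N,\Delta)\ \ge\ c\sum_{j=2}^n\frac{T}{V_T(2^{j-2},2^j,\Delta)}.$$
*In particular, suppose its worst-case regret is at most $B\sqrt{T\log N}$. Then, for a universal $c'>0$ and at least nine tenths of the values $m\in\{4,8,\dots,2^n\}$,*
$$V_T(m/4,m,\Delta)\ge (c'/B)\sqrt{T\log N}.$$

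**Corollary 2.** *Under (2), every memoryless algorithm has an admissible pair $(k,m)$ with*
$$V_T(k,m,\Delta)\ge c\,(\log N)^{1/4}\sqrt{T\log(m/k)}.$$
*Conversely, Hedge with learning rate $(\log N)^{1/4}/\sqrt t$ satisfies, for all $T$, $\Delta$, and admissible $(k,m)$,*
$$V_T(k,m,\Delta)\le5(\log N)^{1/4}\sqrt{T\log(m/k)}+32(\log N)^{3/2}/\Delta.$$

### 3.1 Attaining the joint rate with one more statistic

For $\Delta\le1/2$ and large $T$, no algorithm improves on the order $\sqrt{T\log(m/k)}$. To see this, make $k$ copies of each of $\lfloor m/k\rfloor$ experts whose losses are independent fair bits, give all other experts loss 1, and apply the classical lower bound [CFHHSW97].

The next result shows that this order is attainable without knowing $(k,m,\Delta)$, so Corollary 2 separates two classes of algorithms. Let $r_t(i)=\hat L_t-L_t(i)$ and $\varphi_t(r)=\exp(r_+^2/(4t))$, and play
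$$w_t(i)\propto\varphi_t(r_{t-1}(i)+1)-\varphi_t(r_{t-1}(i)-1),\tag{3}$$
with uniform weights if all these numbers vanish. This is NormalHedge.DT of Luo and Schapire [LS14] with a different constant in the exponent.

**Proposition 1.** *For all $T$, $\Delta$, and $1\le k\le m\le N$, algorithm (3) satisfies*
$$V_T(k,m,\Delta)\le2\sqrt{T(1+\log(m/k))}+10(1+\log N)^{3/2}/\Delta.$$

### 3.2 Intuition for the lower bound

Suppose $2^j$ experts are tied for the lead and all others are far behind. A memoryless learner cannot tell whether the others were ever competitive. If they were not, its regret against half of the leaders should be $O(\sqrt T)$. It must therefore move weight between the leaders slowly, or oscillating losses would cost too much. Consequently, when half of the leaders fall behind for good, it pays order $\sqrt T$ to abandon them.

The adversary can repeat this $\log_2N$ times, for a total of order $\sqrt T\log N$. Reacting $A$ times faster reduces the total to $\sqrt T\log N/A$ but raises the cost of oscillations to $A\sqrt T$. The two ratios to the minimax rate balance at $A=(\log N)^{1/4}$.

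Algorithm (3) avoids this trade-off because its own loss records what it has already paid. It reacts faster as its regret grows.

## 4 Lower bound for data-dependent regularizer scalings

The framework of [NBCOR21] also permits scalings that decrease with the observed variance of the losses. The resulting algorithms are not memoryless, but they obey almost the same bound. The proof is in Appendix D.

**Theorem 1.** *Let $f:[0,1]\to\mathbb R$ be continuous, strictly convex, and differentiable on $(0,1)$. Let each $\eta_t>0$ be a function of $\ell_1,\dots,\ell_{t-1}$, with $\eta_{t+1}\le\eta_t$. If $N\ge32$ and $T\ge(\log N)^2$, then algorithm (1) satisfies*
$$V_T(1,N,\tfrac12)\cdot\max_{k\le N/4}V_T(k,4k,\tfrac12)\ \ge\ c\,\frac{T\log N}{\log T}.$$

Suppose such an algorithm guarantees regret $A\sqrt{T\log(m/k)}+(\log N)^p/\Delta$ for all $T$, $\Delta$, and admissible pairs, where $p\ge1$ is fixed. Taking $T=\lceil(\log N)^{2p}\rceil$ in Theorem 1 gives
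$$A=\Omega\big((\log N)^{1/4}/\sqrt{\log\log N}\big).$$

## 5 Analysis for general memoryless algorithms

### 5.1 Root-Lipschitz regularizers

A *profile* is a 1-Lipschitz function $\lambda:[0,\infty)\to[1,\infty)$. It defines a regularizer through
$$G(u)=\int_0^u\frac{dv}{\sqrt{\lambda(v)}},\qquad f_\lambda(x)=-\int_0^xG(\log(1/y))\,dy,$$
and a table of regret coefficients
$$P_\lambda(k,m)=\sqrt{\lambda(\log m)}+\int_{\log k}^{\log m}\frac{du}{\sqrt{\lambda(u)}}.$$
Informally, an expert of weight $e^{-u}$ is given learning rate $\sqrt{\lambda(u)/t}$.

**Theorem 2.** *For every profile $\lambda$, algorithm (1) with $f=f_\lambda$ and $\eta_t=1/\sqrt t$ satisfies, for all $T$, $\Delta$, and $1\le k\le m\le N$,*
$$V_T(k,m,\Delta)\le\big(P_\lambda(k,m)+3\big)\sqrt T+8P_\lambda(1,N)^2/\Delta.$$
*The last term can be omitted when $m=N$.*

Our main result is the converse.

**Theorem 3.** *Under (2), for every memoryless algorithm there is a profile $\lambda$ such that, simultaneously for all admissible $(k,m)$,*
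$$V_T(k,m,\Delta)\ge P_\lambda(k,m)\sqrt T/1900.$$

These theorems are proved in Appendices A and B. To combine them, fix $N\ge4$. Call a real-valued table $F$, indexed by admissible pairs, *attainable* if some memoryless algorithm has
$$\limsup_{T\to\infty}V_T(k,m,\Delta)/\sqrt T\le F(k,m)$$
for every $\Delta$ and every admissible $(k,m)$.

**Corollary 3.** *The table $4P_\lambda$ is attainable for every profile $\lambda$. Every attainable table is bounded below by $P_\lambda/2000$ for some profile $\lambda$.*

Thus the restriction in [NBCOR21] to one univariate function and a scaling of order $1/\sqrt t$ costs only a constant factor among all memoryless algorithms.

### 5.2 Examples of profiles

**Example 1 (Known regularizers).** A constant profile gives Hedge with learning rate $\sqrt{\lambda/t}$. The profiles $1+u$ and $1+|\log N-u|$ reproduce the curvatures of the regularizers of FTRL-CARL and abNormal, respectively, up to constant factors on $[1/N,1/2]$. ◁

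**Example 2 (One regularizer for both edges).** Take $\lambda(u)=1+\min\{u,|\log N-u|\}$. On $(0,\log N)$ we have $\lambda(u)^{-1/2}\le u^{-1/2}+(\log N-u)^{-1/2}$. Hence
$$P_\lambda(k,N)\le1+4\sqrt{\log(N/k)},\qquad P_\lambda(1,m)\le1+5\sqrt{\log m}.$$
By Theorem 2, this one regularizer has quantile regret $O(\sqrt{T(1+\log(N/k))})$. For $N_0\ge2$, it also has semi-adversarial regret $O(\sqrt{T\log N_0}+(\log N)/\Delta)$. The two paradigms conflict only when both reductions are demanded on the same instance. ◁

**Example 3 (A short list of candidates for $N_0$).** Suppose we need all quantiles but only $s$ values $m_1,\dots,m_s$ of $m$. Take $\lambda(u)=1+\min_i|u-\log m_i|$. The set where $\lambda\le x$ has length at most $2sx$, so
$$P_\lambda(k,m_i)\le1+2\sqrt{2s\log(m_i/k)}.$$
Conversely, let $m_i=2^{ih}$ and $N=m_s$ for an integer $h\ge2$, and suppose some profile has $P_\lambda(k,m_i)\le A\sqrt{\log(m_i/k)}$ for all admissible $(k,m_i)$. Taking $k=m_i/4$ and using the Lipschitz property gives $\lambda\le2A^2+(\log N)/s$ on $[0,\log N]$. The pair $(1,N)$ then forces $A^2(2A^2+(\log N)/s)\ge\log N$.

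Theorems 2 and 3, together with the bound for Hedge in Corollary 2, therefore show that the worst-case price of $s$ candidates is of order $\min\{\sqrt s,(\log N)^{1/4}\}$. ◁

## 6 Limitations

Our characterization concerns the coefficient of $\sqrt T$. It does not address the bounded regret available when $N_0=1$, and we have not optimized constants or additive terms.

Theorem 3 requires gaps of order at most $1/\log N$. This suffices to rule out adaptive minimax optimality, which must hold for every gap, but the trade-offs at constant gaps may differ.

Theorem 1 is only a lower bound, and we do not know whether its factor $\log T$ is needed. It does not cover data-dependent scalings that can increase, or data-dependent scalings of regularizers that are not decomposable.

## A Proofs of upper bounds

We use a maximal form of the concentration argument of [BNR20].

**Lemma 1.** *Suppose all nonzero gaps are at least $\Delta$, and let $s\ge1$. With probability at least $1-Ne^{-s\Delta^2/8}$, every ineffective expert $i$ satisfies $L_t(i)-\min L_t>\Delta t/2$ for all $t\ge s$.*

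*Proof.* Fix an ineffective expert $i$. Apply the minimax theorem to the simplex and the closure of the set of mean vectors of $\mathcal D$. This gives a probability vector $v$ with $\mathbb E_p[\ell(i)-\langle v,\ell\rangle]\ge\Delta$ for every $p\in\mathcal D$.

The process $S_t=L_t(i)-\langle v,L_t\rangle$ has increments in $[-1,1]$. By Hoeffding's lemma, $\exp(-\Delta S_t/2+3\Delta^2t/8)$ is a supermartingale. If $L_t(i)-\min L_t\le\Delta t/2$ for some $t\ge s$, then $S_t\le\Delta t/2$, so the supermartingale reaches $e^{s\Delta^2/8}$. Ville's inequality and a union bound finish the proof. ∎

### A.1 Proof of Theorem 2

We follow the local-norm analysis of [NBCOR21], which keeps the regularizer's value at each iterate. Write
$$f=f_\lambda,\qquad \Psi(w)=\sum_if(w(i)),\qquad H=\sqrt\lambda+G,\qquad \Lambda=H(\log N)=P_\lambda(1,N).$$
We need four facts.

1. Almost everywhere, $H'=(1+\lambda'/2)/\sqrt\lambda\in(0,3/2]$.
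2. The function $1/f''(e^{-u})=e^{-u}\sqrt{\lambda(u)}$ decreases in $u$, so $f''$ is decreasing.
3. For $x=e^{-u}$, we have $-f(x)=x\int_0^\infty G(u+v)e^{-v}dv$. Since $0\le G'\le1$, this lies in $[xG(u),\,x(G(u)+1)]$.
4. With $s=\lambda(\log N)$, we have $\lambda(u)\le s+\log N-u$ on $[0,\log N]$. Integrating gives $\Lambda\ge2\sqrt{s+\log N}-\sqrt s\ge\sqrt{1+\log N}$.

Since $G(u)\to\infty$, we have $f'(0+)=-\infty$, so all weights are positive. Put $u_{t,i}=\log(1/w_t(i))$. First-order optimality says that
$$L_{t-1}(i)-\sqrt t\,G(u_{t,i})\quad\text{does not depend on }i.\tag{4}$$

Let $\Phi_t(L)=\min_w\{\langle L,w\rangle+\sqrt t\,\Psi(w)\}$, and let $B_f$ be the Bregman divergence of $f$. By (4),
$$\Phi_t(L_{t-1})+\langle\ell_t,w_t\rangle-\Phi_t(L_t)=\max_w\sum_i\Big[\ell_t(i)(w_t(i)-w(i))-\sqrt t\,B_f(w(i);w_t(i))\Big].$$
A summand is nonpositive if $w(i)\ge w_t(i)$. Otherwise, fact 2 and Taylor's theorem bound it by $1/(2\sqrt t f''(w_t(i)))=w_t(i)\sqrt{\lambda(u_{t,i})}/(2\sqrt t)$.

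Set $\omega_t=\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$. Then $\Phi_t(L_{t-1})\ge\Phi_{t-1}(L_{t-1})+\omega_t\Psi(w_t)$. If $q$ is uniform on the best $k$ experts, fact 3 gives $\Phi_T(L_T)\le\langle L_T,q\rangle-\sqrt T\,G(\log k)$. Summing over $t$ and using fact 3 again,
$$R_T(k)\le\sum_{t=1}^T\omega_t\big(Z_t+1-G(\log k)\big),\qquad Z_t=\sum_iw_t(i)H(u_{t,i}).\tag{5}$$

For any set $S$ of at most $m$ experts, fact 1 and the inequality $x\log(1/(mx))\le1/(em)$ give
$$\sum_{i\in S}w_t(i)H(u_{t,i})\le H(\log m)+\frac3{2e}.\tag{6}$$
In particular, $Z_t\le\Lambda+1$ always. Together with (5), this proves the case $m=N$.

Now let $t>T_0=64\Lambda^2/\Delta^2$. By Lemma 1 and fact 4, outside an event of probability at most $Ne^{-\Delta^2t/16}\le e^{-3\Lambda^2}$, every ineffective $i$ has $L_{t-1}(i)-\min L_{t-1}\ge\Delta t/4$. For such $i$, (4) gives $G(u_{t,i})\ge2\Lambda$. Since $G(\log N)\le\Lambda$ and $0\le G'\le1$, the number $v=u_{t,i}-\log N$ is at least $\Lambda$. Therefore
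$$w_t(i)H(u_{t,i})\le N^{-1}e^{-v}(\Lambda+3v/2)\le\frac5{2eN}.$$
Applying (6) to the effective experts yields
$$\mathbb EZ_t\le H(\log m)+4/e+2\Lambda e^{-3\Lambda^2}\le H(\log m)+2.$$
For $t\le T_0$, the bound $Z_t\le\Lambda+1$ exceeds this by at most $\Lambda$. These rounds add at most $\Lambda\sqrt{T_0}=8\Lambda^2/\Delta$ to (5). Since $H(\log m)-G(\log k)=P_\lambda(k,m)$, the theorem follows. ∎

### A.2 Proof of Proposition 1

We combine the convexity step of [LS14] with Jensen's inequality for a fractional power, as in [CV10]. Set $\varphi_0=1$. We claim that
$$\tfrac12[\varphi_t(r+1)+\varphi_t(r-1)]\le e^{1/(4t)}\varphi_{t-1}(r)^{1-1/(2t)}\tag{7}$$
whenever $t\ge2$ or $r=0$. For $r\le0$ this is immediate. For $r>0$, the left side is at most
$$e^{(r^2+1)/(4t)}\cosh\frac r{2t}\le\exp\Big(\frac1{4t}+\frac{r^2}{4t}\Big(1+\frac1{2t}\Big)\Big),$$
and (7) follows from $(1-\frac1t)(1+\frac1{2t})\le1-\frac1{2t}$.

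For $|\xi|\le1$, convexity bounds $\varphi_t(r+\xi)$ by the left side of (7) plus $\frac\xi2[\varphi_t(r+1)-\varphi_t(r-1)]$. Apply this with $r=r_{t-1}(i)$ and $\xi=\langle\ell_t,w_t\rangle-\ell_t(i)$. By (3), the terms linear in $\xi$ sum to zero over any set $S$ that contains every $i$ with $r_{t-1}(i)>-1$. For such a set, Jensen's inequality gives
$$Y_t^S-\tfrac12\le\Big(1-\frac1{2t}\Big)\big(Y_{t-1}^S-\tfrac12\big),\qquad\text{where } Y^S_t=\log\Big(\frac1{|S|}\sum_{i\in S}\varphi_t(r_t(i))\Big).\tag{8}$$
Taking $S=[N]$ shows that $Y_t^{[N]}\le1/2$ for all $t$, and hence $\max_ir_t(i)\le2\sqrt{t(1/2+\log N)}$.

Let $\kappa$ be the last $t\le T$ at which some ineffective expert trails the leader by at most $\Delta t/2$, with $\kappa=0$ if there is none. Summing the tail bound of Lemma 1 gives $\mathbb E\kappa\le8(1+\log N)/\Delta^2$. Put $\sigma=\kappa+\lceil36(1+\log N)/\Delta^2\rceil$, so that $\mathbb E(\sigma+1)\le46(1+\log N)/\Delta^2$. For $\sigma\le t\le T$, every ineffective expert has
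$$r_t(i)\le2\sqrt{t(1+\log N)}-\Delta t/2\le-1.$$

Fix a set $S$ of size $m$ containing the effective experts, and suppose $\sigma\le T$. Then $Y^S_\sigma\le1/2+\log N$, and (8) applies for $\sigma<t\le T$. Since $\prod_{t=\sigma+1}^T(1-\frac1{2t})\le\sqrt{(\sigma+1)/T}$, we get $Y_T^S\le1/2+\sqrt{(\sigma+1)/T}\log N$. If $R_T(k)>0$, the best $k$ experts all lie in $S$. Hence
$$\begin{aligned}R_T(k)_+^2&\le4T\big(\tfrac12+\log(m/k)\big)+4\sqrt{T(\sigma+1)}\log N\\&\le4T(1+\log(m/k))+2(\sigma+1)(\log N)^2.\end{aligned}$$
If $\sigma>T$, the same inequalities follow from the bound on $\max_ir_T(i)$. Take square roots and then expectations. ∎

## B Proof of the lower bound for memoryless algorithms

### B.1 Loss sequences

This subsection applies to all algorithms.

**Lemma 2.** *If $2k\le N$ and $\Delta\le1/2$, then $V_T(k,2k,\Delta)\ge\sqrt T/4$.*

*Proof.* Let $\xi_t$ be independent fair bits. Give $k$ experts loss $\xi_t$, another $k$ experts loss $1-\xi_t$, and the rest loss 1. The expected regret is at least $\mathbb E|S|/2$, where $S=\sum_t(2\xi_t-1)$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{T/3}$. ∎

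A *lag path* is a sequence $x_0,\dots,x_T\in[0,\infty)^N$ with $x_0=0$, $x_t(1)=0$, and $\|x_{t+1}-x_t\|_\infty\le1$. It defines the losses $\ell_{t+1}=(\mathbf 1+x_{t+1}-x_t)/2$, so that $L_t=(t\mathbf 1+x_t)/2$. Its *cost* is the regret against expert 1, namely
$$\frac12\sum_{t=0}^{T-1}\langle w_{t+1},x_{t+1}-x_t\rangle.$$
Only decreasing lags contribute negatively to the cost.

Suppose that $x_t(i)=2\Delta t$ for all $t$ and all $i>m$, and that $x_T$ vanishes on $[k]$. Then
$$\text{cost}\le V_T(k,m,\Delta).\tag{9}$$
Indeed, the cost equals $R_T(k)$, and the losses obey the convex constraint consisting of all distributions on $\{\ell:\ell(1)=\frac12,\ \ell(i)=\frac12+\Delta\text{ for }i>m\}$.

### B.2 Two inequalities

Assume (2) and fix a memoryless algorithm. For integers $0\le a<b\le n$, write $K(a,b)=V_T(2^a,2^b,\Delta)$.

Replace $W_t(L)$ by the average of $\Pi^\top W_t(\Pi L)$ over all permutation matrices $\Pi$. On a fixed loss sequence, the new regret is the average of the old regrets on the relabelled sequences. The class of adversaries is invariant under relabelling, so (9) still holds with the original values of $V_T$. We may therefore assume that tied experts receive equal weight.

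Set $\delta=2\Delta$, $M=\lceil\delta T\rceil$, and $\tau=\lfloor T/4\rfloor$. Conditions (2) give $n\ge2$ and $T\ge400n^4$, so
$$\tau\ge T/5,\qquad (n+1)M\le 3T/20+n+1\le\tau.$$

For $1\le j\le n$, *block $j$* consists of the experts $2^{j-1}+1,\dots,2^j$. A path is in *state $(j,t,d)$* if $x_t$ equals $0$ on $[2^{j-1}]$, equals $d$ on block $j$, and equals $\delta t$ on all experts beyond $2^j$. The state determines $L_t$. Because the algorithm is memoryless, the state also determines the total weight $p_j(t,d)$ of block $j$ in round $t+1$. Define
$$\Gamma=\{(t,d)\in\mathbb Z^2:\tau\le t<4\tau,\ 0\le d\le\delta t-1\},$$
$$\pi_j=\frac1\tau\sum_{(t,d)\in\Gamma}p_j(t,d),\qquad\rho_j=\pi_j+\frac1\Delta.$$
The number $\pi_j$ measures the cost of abandoning block $j$, averaged over time. We first show that these costs add up.

**Lemma 3.** *For $0\le a<b\le n$, we have $\sum_{a<j\le b}\rho_j\le12K(a,b)$.*

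*Proof.* For each integer $s\in[0,4\tau)$, define a path as follows. Experts in $[2^a]$ have lag 0, and experts beyond $2^b$ have lag $\delta t$. For $a<j\le b$, block $j$ has lag
$$\min\{\delta t,\ (t-s-(b-j)M)_+\}.$$
All lags are nondecreasing, and the cost is at most $K(a,b)$ by (9).

Fix $j\in(a,b]$ and $(t,d)\in\Gamma$, and take $s=t-d-(b-j)M$. This lies in $[0,4\tau)$ because $d<M$ and $nM\le\tau$. On that path at time $t$, lower blocks have lag 0 because $d<M$, and higher blocks have lag $\delta t$ because $M\ge\delta t$. The path is thus in state $(j,t,d)$, and block $j$ moves next to lag $d+1$. This contributes $p_j(t,d)/2$ to its cost.

Distinct triples $(j,t,d)$ give distinct contributions. Summing over all the paths gives $\frac\tau2\sum_{a<j\le b}\pi_j\le4\tau K(a,b)$. Finally, $n/\Delta\le\sqrt T\le4K(a,b)$ by (2), Lemma 2, and the monotonicity of $V_T$. ∎

The second inequality says that the costs cannot be small.

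**Lemma 4.** *For $1\le j\le b\le n$, let $Q=K(b-1,b)+\sum_{l=j}^b\rho_l$. Then $\rho_jQ\ge\tau/256$.*

*Proof.* An *opening* is a lag path on $0\le t\le2\tau$ in which experts in $[2^{j-1}]$ have lag 0, block $j$ has a common lag $y_t\in[0,\delta t]$, and experts beyond $2^j$ have lag $\delta t$.

*Step 1: every opening has cost at most $Q$.* We extend the opening by returning blocks $j,\dots,b$ to lag zero, one at a time. For an integer $s\in[2\tau,3\tau)$ and $j\le l\le b$, put $t_l=s+(l-j+2)M$, which is less than $4\tau$. For $t\ge2\tau$, use the lags
$$\begin{aligned}&\min\{y_{2\tau}+t-2\tau,\ \delta t,\ (t_j-t)_+\}&&\text{on block }j,\\&\min\{\delta t,\ (t_l-t)_+\}&&\text{on block }l,\quad j<l\le b.\end{aligned}$$
All other experts continue at lag $0$ or $\delta t$, as before. By (9), the extended path costs at most $K(b-1,b)$.

The lag of block $j$ is nondecreasing on $[2\tau,2\tau+M]$, and afterwards the first entry of its minimum can be dropped. Hence, if block $l$ decreases its lag between times $t\ge2\tau$ and $t+1$, then $d=t_l-t$ satisfies $1\le d<\delta t+1$. There are two kinds of such steps.

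* At most two have $d>\delta t-1$, since $d-\delta t$ falls by more than 1 in each round. Each lowers the cost by at most $1/2$.
* In the others, $(t,d)\in\Gamma$. The times $t_l$ are $M$ apart and $d<\delta t\le M$, so lower blocks have lag 0 and higher blocks have lag $\delta t$. The path is in state $(l,t,d)$, and the step lowers the cost by $p_l(t,d)/2$.

For each $l$, a given pair $(t,d)$ arises from at most one $s$. Averaged over the $\tau$ values of $s$, block $l$ therefore lowers the cost by at most $1+\pi_l/2\le\rho_l$. This proves Step 1.

*Step 2: choosing an opening.* Let $\bar p(d)=\tau^{-1}\sum_{\tau\le t<2\tau}p_j(t,d)$. There are three cases.

First, suppose $\bar p(0)<1/4$, and take $y_t=0$. By symmetry, the experts beyond $2^j$ have total weight $1-2p_j(t,0)$. Thus $Q\ge\Delta\tau(1-2\bar p(0))\ge\Delta\tau/2$. Since $\rho_j\ge1/\Delta$, we get $\rho_jQ\ge\tau/2$.

Second, suppose $\bar p(d)>1/8$ for all integers $0\le d\le\delta\tau-1$. Then $\rho_j\ge\lfloor\delta\tau\rfloor/8+1/\Delta\ge\Delta\tau/4$. Since $Q\ge1/\Delta$, we get $\rho_jQ\ge\tau/4$.

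In the remaining case, $\bar p(0)\ge1/4$ and there is a least integer $D\in[1,\delta\tau-1]$ with $\bar p(D)\le1/8$. By minimality, $\rho_j\ge D/8$. Choose $\theta$ uniformly from $\{0,\dots,2D-1\}$ and set
$$y_t=\operatorname{dist}(t+\theta,\,2D\mathbb Z)\quad(\tau\le t\le2\tau),\qquad y_t=(t/\tau)\,y_\tau\quad(t\le\tau).$$
This is an opening because $D\le\delta\tau$. At each fixed $t\in[\tau,2\tau)$, the pair $(y_t,y_{t+1})$ is uniform on the $2D$ directed edges of the path $0,1,\dots,D$. The expected contribution of block $j$ in that round is therefore
$$\frac1{4D}\Big(\sum_{d=0}^{D-1}p_j(t,d)-\sum_{d=1}^{D}p_j(t,d)\Big)=\frac{p_j(t,0)-p_j(t,D)}{4D}.$$
All other contributions to the cost of the opening are nonnegative. By Step 1,
$$Q\ge\frac{\tau(\bar p(0)-\bar p(D))}{4D}\ge\frac\tau{32D}\ge\frac\tau{256\rho_j}.\qquad∎$$

### B.3 Proof of Theorem 3

For $1\le i\le n$, set $h_i=40K(i-1,i)/\sqrt T$ and $z_i=40\rho_i/\sqrt T$. Lemma 2 gives $h_i\ge10$. Lemma 4 and $\tau\ge T/5$ give
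$$z_j\Big(h_i+\sum_{l=j}^iz_l\Big)\ge1\qquad(1\le j\le i\le n).$$
For real $\gamma\in(0,i]$, the sum $S=\sum_{i-\gamma<j\le i}z_j$ has $\lceil\gamma\rceil$ terms, each at least $1/(h_i+S)$. Thus $S(h_i+S)\ge\gamma$, so $(h_i+S)^2\ge h_i^2+\gamma$. That is,
$$\sqrt{h_i^2+\gamma}-h_i\le\sum_{i-\gamma<j\le i}z_j.\tag{10}$$

Define
$$\mu(v)=\min_{1\le i\le n}\{h_i^2+|v-i|\}\quad(v\in\mathbb R),\qquad\lambda(u)=(\log2)\,\mu(u/\log2).$$
Since $\mu\ge100$ and $\mu$ is 1-Lipschitz, $\lambda$ is a profile.

Fix an admissible pair $(k,m)$. Let $a=\lceil\log_2k\rceil$ and $b=\lfloor\log_2m\rfloor$, so that $0\le a<b\le n$. Put $\zeta=K(a,b)/\sqrt T$. Monotonicity and Lemmas 2 and 3 give
$$\tfrac14\le\zeta\le V_T(k,m,\Delta)/\sqrt T,\qquad \max_{a<i\le b}h_i\le40\zeta,\qquad\sum_{a<j\le b}z_j\le480\zeta.$$
Every point of $[a,b+1]$ is within distance 1 of an integer in $(a,b]$. Hence $\sqrt\mu\le41\zeta$ on $[a,b+1]$.

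The function $\mu$ is piecewise linear with slopes $\pm1$, so $|(\sqrt\mu)'|=\frac12\mu^{-1/2}$ almost everywhere. Therefore
$$\int_a^b\mu^{-1/2}=2(U^++U^-),$$
where $U^+$ and $U^-$ are the total increase and the total decrease of $\sqrt\mu$ on $[a,b]$.

Each maximal interval on which $\mu$ decreases ends at a local minimum of $\mu$. A function $h_i^2+|v-i|$ that equals $\mu$ there also has a local minimum there. The endpoint is therefore an integer $i$ with $\mu(i)=h_i^2$.

If $a<i\le b$, this interval meets $[a,b]$ in some $[i-\gamma,i]$, and the decrease of $\sqrt\mu$ on it is the left side of (10). The corresponding sets $(i-\gamma,i]$ are disjoint, so these decreases total at most $480\zeta$. At most one further interval of decrease meets $(a,b)$, namely one that ends beyond $b$, and it contributes at most $41\zeta$. Thus
$$U^-\le521\zeta,\qquad U^+=U^-+\sqrt{\mu(b)}-\sqrt{\mu(a)}\le562\zeta.$$

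Extending the integral from $[a,b]$ to $[\log_2k,\log_2m]$ adds at most $2/10\le\zeta$. A change of variables now gives
$$P_\lambda(k,m)=\sqrt{\log2}\,\Big(\sqrt{\mu(\log_2m)}+\int_{\log_2k}^{\log_2m}\mu^{-1/2}\Big)\le\sqrt{\log2}\,(41+2166+1)\zeta\le1900\zeta.\qquad∎$$

## C Proofs of the corollaries

*Proof of Corollary 1.* Let $\lambda$ be the profile from Theorem 3. On the interval $[(j-1)\log2,\ j\log2]$, we have $\lambda\le(1+\log2)\lambda(j\log2)$. The integral of $\lambda^{-1/2}$ over this interval is therefore at least $\frac12\lambda(j\log2)^{-1/2}\ge1/(2P_\lambda(2^{j-2},2^j))$. Summing gives
$$P_\lambda(1,N)\ge\frac12\sum_{j=2}^n\frac1{P_\lambda(2^{j-2},2^j)}.$$
Applying Theorem 3 to both sides proves the first claim. The second follows because at least nine tenths of the summands are at most ten times their average. ∎

*Proof of Corollary 2.* Let $A$ be the largest value of $V_T(k,m,\Delta)/\sqrt{T\log(m/k)}$ over admissible pairs. Corollary 1 gives $A\sqrt{\log N}\ge c(n-1)/(A\sqrt{\log4})$, which proves the lower bound.

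For the upper bound, apply Theorem 2 with $\lambda\equiv\sqrt{\log N}$. For admissible pairs, $1\le\log(m/k)\le\log N$, so
$$P_\lambda(k,m)=(\log N)^{1/4}+\frac{\log(m/k)}{(\log N)^{1/4}}\le2(\log N)^{1/4}\sqrt{\log(m/k)}.\qquad∎$$

*Proof of Corollary 3.* The first claim follows from Theorem 2 and $P_\lambda\ge1$. For the second, fix $\Delta=1/(20n)$. An attainable table $F$ has finitely many entries, all positive by Lemma 2. So for some $T$ satisfying (2), we have $V_T(k,m,\Delta)\le\frac{20}{19}F(k,m)\sqrt T$ at every admissible pair. Apply Theorem 3. ∎

## D Proof of the lower bound for data-dependent scalings

Let $\phi(y)$ be the maximizer of $xy-f(x)$ over $x\in[0,1]$. By Lagrange duality, the solution of (1) has the form $w(i)=\phi(\theta-\eta L(i))$ for some $\theta\in\mathbb R$. The map $\phi$ is nondecreasing, and for $x\in(0,1)$ it takes the value $x$ only at $f'(x)$. Tied experts thus have equal weight. Moreover, for $0<x'\le x<1$:

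* **(a)** If $w(i)\ge x$ and $w(i')\le x'$, then $\eta(L(i')-L(i))\ge f'(x)-f'(x')$.
* **(b)** If $w(i)\le x$ and $w(i')\ge x'$, then $\eta(L(i')-L(i))\le f'(x)-f'(x')$.
* **(c)** Restricting (1) to a subset of the experts does not decrease any of their weights. Indeed, the two solutions are coordinatewise comparable on that subset, and the restricted one sums to 1 there.

*Proof of Theorem 1.* Set
$$\alpha=\frac4{\sqrt T}\max_{k\le N/4}V_T(k,4k,\tfrac12),\qquad\beta=\frac4{\sqrt T}V_T(1,N,\tfrac12).$$
Both are at least 1 by Lemma 2. We must show that $\alpha\beta\ge c\log N/\log T$. Since $\sqrt T\ge\log N$, we may assume $\alpha,\beta<\sqrt T/16$. Define
$$D=\Big\lfloor\frac{\sqrt T}{16\alpha}\Big\rfloor\ge\max\Big\{1,\frac{\sqrt T}{32\alpha}\Big\},\qquad \nu=\Big\lfloor\frac T{4D}\Big\rfloor\ge4\alpha\sqrt T-1,\qquad t_0=2D\nu\le\frac T2.$$
Let $k_j=2\cdot4^j$, $g_j=f'(1/2)-f'(1/k_j)$, and $J=\lfloor\log_4(N/2)\rfloor\ge2$. Then $0=g_0<g_1<\dots<g_J$.

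*Step 1: oscillations force a small scaling.* Fix $0\le j<J$ and write $k=k_j$, so that $4k\le N$. Until time $t_0$, give lag 0 to the experts in $[k]$, lag $\operatorname{dist}(t,2D\mathbb Z)$ to the group $\{k+1,\dots,2k\}$, and lag $t$ to the rest. Let $\eta^*=\eta_{t_0}$ on this path.

Let $q(d,\eta)$ be the weight that the group would receive at lag $d$ and scaling $\eta$ if (1) were restricted to $[2k]$. It minimizes $\eta dq/2+kf(q/k)+kf((1-q)/k)$ over $q\in[0,1]$. It is therefore nonincreasing in $\eta d$, with $q(0,\eta)=1/2$.

If the experts beyond $2k$ have total weight $o$, then by (c) the group's actual weight $p$ lies in $[q-o,q]$. A round therefore costs $(p+o)/2\ge q/2$ when the group's lag rises, and $(o-p)/2\ge-q/2$ when it falls.

At each lag $0<d<D$, rising and falling steps alternate, beginning with a rising one. Since $\eta_t$ is nonincreasing, every falling step except the last is offset by the next rising step from the same lag. So each such $d$ contributes at least $-1/4$. There are also $\nu$ rising steps from lag 0 and $\nu$ falling steps from lag $D$. The cost up to time $t_0$ is thus at least
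$$\frac \nu2\Big(\frac12-q(D,\eta^*)\Big)-\frac D4\ \ge\ -\frac D4.\tag{11}$$

If $q(D,\eta^*)\le1/4$, the left side of (11) is at least $\nu/8-D/4>\alpha\sqrt T/4$. Continuing with lag 0 on $[2k]$ and lag $t$ elsewhere cannot lower the cost, which contradicts (9) and the definition of $\alpha$. Hence $q(D,\eta^*)>1/4$. Applying (b) to the restricted problem, with $x=1/k$ and $x'=1/(4k)$, gives
$$\eta^*\le2(g_{j+1}-g_j)/D.\tag{12}$$

*Step 2: a small scaling delays concentration.* Continue the same path from time $t_0$ by raising the lag of every expert except expert 1 by one in each round. These rounds have nonnegative cost, and each one with $w_t(1)<1/2$ costs at least $1/4$. The total cost is at most $\beta\sqrt T/4$. By (11), at most $\beta\sqrt T+D\le2\beta\sqrt T<T/2$ of these rounds have $w_t(1)<1/2$.

Consequently, there is a round after $t_0$ in which $w_t(1)\ge1/2$ and the tied experts $2,\dots,2k$ have lag at most $2\beta\sqrt T$. Each of them has weight at most $1/(4k-2)\le1/k$. By (a), (12), and $\eta_t\le\eta^*$,
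$$g_j\le\eta^*\beta\sqrt T\le64\alpha\beta\,(g_{j+1}-g_j).\tag{13}$$

For $j=0$, consider also the $N-4$ tied experts beyond $2k_0=4$ in that round. Each has weight at most $1/(2(N-4))\le1/N\le1/k_J$ and trails expert 1 in loss by at most $T/2$. By (a) and (12),
$$g_J\le\eta^*T/2\le Tg_1.\tag{14}$$

Iterating (13) over $1\le j<J$ and comparing with (14) gives $(1+1/(64\alpha\beta))^{J-1}\le T$. Therefore
$$\alpha\beta\ge\frac{J-1}{128\log T}\ge c\,\frac{\log N}{\log T}.\qquad∎$$
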